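# Adding Commodities to a Near-Optimal Concurrent Flow: Little Rerouting Suffices in Two-Way Networks, but Not in Directed Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Commodities join a network one at a time, and each may be split over any of its paths. We ask how much traffic must be moved between paths to keep the smallest weighted share near its optimum. For networks whose links are undirected, or have equal capacities in both directions, we give a deterministic on-line algorithm that stays within a factor $1+\epsilon$ of the optimum. It moves $(\log N)^{O(\log\log N/\epsilon)}$ units of traffic per unit of added demand, amortized, where $N$ bounds the number of nodes, the capacity range and the normalized total demand. The earlier bounds known to us are polynomial for every constant factor. Both the symmetry and the restriction to additions are needed. In directed networks, keeping a fixed factor $\alpha$ over $K$ unit additions costs $\Theta(K^{1/\lfloor\alpha\rfloor})$ per addition in the worst case. If commodities may also be dropped, any factor below $7/6$ has polynomial cost even in undirected networks. Our bounds concern rerouting, not running time.

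## I. INTRODUCTION

An operator who has laid a fair set of tunnels must keep it fair as new clients arrive. Solving the allocation problem again restores fairness, but the new solution may move every existing client to other paths. Each move requires signaling and disturbs live traffic, so the operator would like the volume moved to be comparable to the volume added.

Allalouf and Shavitt [1] studied weighted max-min fairness with variable routing, where the paths are part of the solution. Their algorithms are built from the maximum concurrent flow problem, which asks for the largest fraction $\lambda$ of all demands that can be carried together. This $\lambda$ is the first level of the max-min fair vector. They describe how their distributed algorithm continues after a commodity is dropped, and they leave open an incremental algorithm for adding one.

We study the rerouting that this task requires. The difficulty is already present at the first level. A new commodity with a long path may displace many old ones. An old commodity with a long path may be displaced many times, at a different link each time.

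The answer depends on whether links can be used in both directions. We call a network *two-way* if it is undirected, or full duplex with symmetric capacities. In such networks our algorithm, *INC_MCF*, keeps $\lambda$ within $1+\epsilon$ of the optimum, and for fixed $\epsilon$ its rerouting is nearly polylogarithmic. In directed networks, every factor below 2 can force as much rerouting, up to a constant, as starting from scratch after each addition. Table I lists the results.

| Network | Changes | Factor | Rerouting per unit of demand | Statement |
|---|---|---|---|---|
| two-way | additions | $1+\epsilon$ | $(\log N)^{O(\log\log N/\epsilon)}$ | Theorem 3 |
| directed | $K$ unit additions | fixed $\alpha\ge1$ | $\Theta(K^{1/\lfloor\alpha\rfloor})$ | Theorem 4 |
| undirected, $n$ nodes | additions and drops | fixed $\alpha<7/6$ | $\Omega(n^{1/3})$ | Theorem 5 |

TABLE I: WORST-CASE AMORTIZED REROUTING

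On general two-way networks we maintain only the first fairness level. On two-way networks of conductance at least $1/(4\log n)$, the same method follows the entire global max-min fair vector under both additions and drops (Corollary 2). The algorithm is centralized, and we do not analyze its running time.

**On-line Routing Related Works.** Without rerouting, the best factor is $\Theta(\log n)$, even in undirected networks [2], [3]. Awerbuch *et al.* [4] retain this factor under departures by rerouting each connection $O(\log n)$ times. Constant factors with little rerouting are known for load balancing and for flows with a common terminal [5], [6]. Krishnaswamy *et al.* [6] also prove a polynomial lower bound for load balancing with departures. Our directed lower bound uses no departures.

The closest work is that of Bhattacharya, Buchbinder, Levin and Saranurak [7], who follow changing packing and covering constraints with small movement. With one variable per path, their theorem gives factor $1+\epsilon$ with rerouting logarithmic in the number of paths of a commodity. This handles short lists of tunnels. When all paths are allowed, the logarithm can be of order $n\log n$. The bucketing method of Bentley and Saxe [8] gives an integer factor $q$ with rerouting $O(qK^{1/q})$.

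Our algorithm works on two scales. It cuts the network into well-connected clusters whose total border capacity is at most the total demand. An average unit of flow then breaks into a constant number of pieces, and [7] decides how much bandwidth to reserve for the pieces. The main new step is a repair procedure that follows *arbitrary* changes of these reservations inside a cluster, however long the paths there are.

Several ingredients are borrowed. The clustering is the well-linked decomposition of [9], [10], [11]. Letting flow leave a path gradually near its two ends comes from the shortening lemma of Kolman and Scheideler [12]. Our draining step resembles flow-based expander trimming [13], and averaging over layers is a form of Baker's shifting [14]. The schedule of repairs follows [8], [15]. The directed lower bound places the load-balancing example of Azar, Naor and Rom [16] in each cell of a grid.

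Section II gives the model and two published tools. Section III presents the repair procedure, and Section IV the incremental algorithm. Section V proves the lower bounds.

## II. DEFINITIONS, MODEL, AND TOOLS

### A. Flows and Rerouting

**Definition 1** *A two-way network is a connected simple graph on a set $V$ of $n\ge2$ nodes, with edge capacities $c(e)>0$. Either every edge is one link shared by both directions, or every edge $e$ is a pair of opposite links of capacity $c(e)$ each.*

A *demand matrix* $D$ assigns a nonnegative demand to each ordered pair of distinct nodes. Its total is $|D|$, and $\deg_D(u)$ is the demand that starts or ends at $u$. A *flow* $f$ assigns nonnegative volumes to simple paths, with total $|f|$. It *routes* $D$ if the volume of every pair equals its demand. The *congestion* of $f$ is the largest ratio of load to capacity over the links, and $OPT(D)$ is the least congestion of a flow that routes $D$. The maximum concurrent fraction is $\lambda=1/OPT(D)$.

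In a two-way network, a flow of congestion $\kappa$ puts at most $2\kappa c(e)$ on edge $e$, counting both directions. Whenever we concatenate paths, we erase loops by a fixed rule, which only lowers loads. Logarithms are binary, and $\|\cdot\|$ is the $\ell_1$ norm. For nonzero flows, the triangle inequality gives

$$\left\|\frac{f}{|f|}-\frac{f'}{|f'|}\right\|\le\frac{2\|f-f'\|}{\max(|f|,|f'|)}.\tag{1}$$

**Definition 2** *At each time $t=1,\dots,T$ a request adds demand to one pair, giving the matrix $D_t$. An on-line algorithm answers with a flow $f_t$ that routes $D_t$. It has factor $\alpha$ if $f_t$ always has congestion at most $\alpha\cdot OPT(D_t)$. With $f_0=0$, its rerouting cost is*

$$\sum_t\|f_t-f_{t-1}\|=\sum_t\sum_P|f_t(P)-f_{t-1}(P)|.$$

Dividing $f_t$ by its congestion gives a feasible allocation whose common fraction is at least $\lambda/\alpha$. A change of this common multiplier is not counted as rerouting. A path that changes in even one link is counted in full.

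For node sets $S,S'$, let $c(S,S')$ be the capacity of the edges between them. Throughout, $\phi=1/(4\log n)$.

**Definition 3** *Given node weights $\mu\ge0$, a set $C$ is $\mu$-linked if every $S\subseteq C$ satisfies*

$$c(S,C\setminus S)\ge\phi\min\{\mu(S),\mu(C\setminus S)\}.$$

*Given a partition of $V$ into clusters, a border edge is an edge that joins two clusters. A path is confined if it stays in one cluster or consists of one border edge. A flow is confined if all its paths are.*

### B. Two Published Tools

**Theorem 1** *([17], [18]) There is $\gamma=O(\log n)$ with the following property. Suppose that every cut of an undirected network with at most $n$ nodes has capacity at least the total demand it separates. Then the demand can be routed with congestion at most $\gamma$.*

**Theorem 2** *(Theorem 1.1 in [7]) Let $\epsilon\in(0,1]$. Let nonempty sets $\mathcal K_t=\{x\ge0: C^tx\ge1,\ P^tx\le1\}$ be revealed on-line, where the matrices are nonnegative and each row of $C^t$ has at most $d$ nonzero entries. A deterministic on-line algorithm finds $x^t\ge0$ with $C^tx^t\ge1$ and $P^tx^t\le1+\epsilon$, such that*

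$$\sum_t\|x^t-x^{t-1}\|\le O\!\left(\epsilon^{-1}\log(2d/\epsilon)\right)\sum_t\|y^t-y^{t-1}\|$$

*for every sequence $y^t\in\mathcal K_t$. Here $x^0=y^0=0$.*

## III. REPAIR - FOLLOWING A CHANGING DEMAND INSIDE CLUSTERS

In this section the network is two-way and $0<\epsilon\le1/4$.

### A. A Single Repair

The *REPAIR* procedure (Fig. 1) receives a $\mu$-linked set $C$ and two flows inside it. The installed flow $f$ routes an old matrix $M$. The flow $g$ routes a new matrix $M'$ and may be unrelated to $f$. The goal is a routing of $M'$ that is close to $f$. For a tolerance $\eta\in(0,1)$, set

$$\theta=\frac{\eta}{2+2\gamma},\qquad k=\left\lceil\log_{1+\epsilon}\frac4\eta\right\rceil,\qquad\Lambda=2\left(\frac{17}{\phi\theta}\right)^k.\tag{2}$$

Let $\beta_j=(1+\epsilon)^{-j}$ for $0\le j\le k$, and let $\beta_{k+1}=0$.

```
REPAIR(C, μ, f, g)
1. For each pair, scale f down until it carries no more than g does
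2. Split f and g into parcels; A_0 = the parcels with no old path
3. for j = 0 to k do
4.    Drain each parcel of A_j that has not been drained yet
5.    Z_j = the current set of blocked nodes
6.    Build the hybrid flow h_j
7.    A_{j+1} = A_j ∪ {parcels whose old path meets Z_j}
8. Return h = Σ_j (β_j − β_{j+1}) h_j
```
Fig. 1. The repair procedure for one cluster

**Parcels.** After line 1, match the volume of $f$ with volume of $g$, pair by pair. This gives finitely many *parcels*. A parcel has a volume, a *new path* from $g$, and, if it is matched, an *old path* from $f$ with the same ends. The total volume of a set $A$ of parcels is $|A|$.

**Draining.** We use an auxiliary single-commodity network on $C$. Each edge $e$ is undirected with capacity $\theta c(e)$, and each node $u$ has an arc of capacity $\theta\phi\mu(u)$ to a new sink $z$. We maintain a flow $\xi$ into $z$, initially zero. A node is *blocked* if it cannot reach $z$ in the residual network of $\xi$.

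To drain a parcel of volume $x$, we walk along its new path from the source, carrying an amount $x$. At each node we send as much as possible of the remaining amount to $z$ along augmenting paths. We then make a second pass from the destination backward, with a fresh amount $x$.

**Lemma 1** *The sets $Z_j$ increase with $j$, and*

$$c(Z_j,C\setminus Z_j)+\phi\mu(Z_j)\le2|A_j|/\theta.\tag{3}$$

*Suppose the new path of a parcel in $A_j$ has a node outside $Z_j$. Then the forward pass drains the whole amount at or before the first such node, and the backward pass drains the whole amount at or after the last such node.*

*Proof:* No residual arc leaves the blocked set, and an augmenting path contains no blocked node. Hence a blocked node stays blocked.

All auxiliary edges and arcs that leave $Z_j$ are saturated in the outward direction. Their capacity is $\theta c(Z_j,C\setminus Z_j)+\theta\phi\mu(Z_j)$. It equals the amount drained at nodes of $Z_j$, which is at most $2|A_j|$.

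Finally, a pass keeps a positive remainder after visiting a node only if that node is then blocked. ∎

**The hybrid flow $h_j$.** A parcel outside $A_j$ uses its old path. A parcel in $A_j$ whose new path lies in $Z_j$ uses its new path. Every other parcel of $A_j$ takes a *detour*, built as follows.

Decompose the current $\xi$ into paths to $z$, discarding cycles. Give each pass the paths that carry what it drained. Call the last node before $z$ on such a path its *outlet*. By Lemma 1, the forward pass describes how to send the whole parcel from its source to outlets: follow the new path to the draining nodes, and then follow $\xi$. The backward pass, reversed, brings the same volume from outlets to the destination. This reversal is possible because the network is two-way.

Pair the two groups of outlets of each parcel arbitrarily. Over all parcels, the resulting demand $J$ satisfies $\deg_J(u)\le\theta\phi\mu(u)$. Since $C$ is $\mu$-linked, any $S\subseteq C$ separates at most $\theta c(S,C\setminus S)$ of this demand. By Theorem 1 we can route $J$ inside $C$ with load at most $\gamma\theta c(e)$ on every edge. This completes the detours, and $h_j$ routes $M'$.

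**Lemma 2** *Let $\deg_{M'}\le8\mu$ on $C$. Let $g$ have congestion at most $1+\epsilon$, and let $f$ have congestion at most $\kappa$, where $(1+\epsilon)^2\le\kappa\le2$. Then REPAIR returns a flow $h$ inside $C$ that routes $M'$, has congestion at most $\kappa+\eta$, and satisfies $\|h-f\|\le\Lambda\|M-M'\|$.*

*Proof:* The flow $h$ is a convex combination of routings of $M'$, so it routes $M'$.

We first bound the distance. An old path that meets $Z_j$ either starts in $Z_j$ or uses an edge between $Z_j$ and $C\setminus Z_j$. By (3), the parcels with such a path have volume at most

$$8\mu(Z_j)+4c(Z_j,C\setminus Z_j)\le\frac{16|A_j|}{\phi\theta}.$$

Thus $|A_j|\le(17/(\phi\theta))^j|A_0|$. Let $v$ be the volume removed in line 1, so that $v+|A_0|=\|M-M'\|$. For every $j\le k$,

$$\|h_j-f\|\le v+2|A_j|\le\Lambda\|M-M'\|,$$

and the same bound holds for $h$.

We now bound the congestion. In each $h_j$, the portions that follow $\xi$ or route $J$ contribute at most $(1+\gamma)\theta=\eta/2$. It remains to count the portions on old and new paths.

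Fix a link. Let $i$ be the first index for which the link has an end in $Z_i$. By Lemma 1, the portions of new paths used in $h_j$ contain only links with an end in $Z_j$. The prefix and suffix used by a detour share no link. Hence new paths load our link only when $j\ge i$, and then by no more than $g$ does. If there is no such $i\le k$, only old paths use the link, and they contribute at most $\kappa$.

Otherwise, every parcel whose old path uses the link belongs to $A_{i+1}$. Hence old paths load the link only when $j\le i$, and then by no more than $f$ does. The two contributions to $h$ add up to at most

$$\kappa(1-\beta_{i+1})+(1+\epsilon)\beta_i.$$

For $i<k$ this is at most $\kappa$, because $(1+\epsilon)\beta_i=(1+\epsilon)^2\beta_{i+1}\le\kappa\beta_{i+1}$. For $i=k$ it is at most $\kappa+2\beta_k\le\kappa+\eta/2$. ∎

The geometric weights make the number of layers logarithmic in $1/\eta$. This lets us afford a small tolerance.

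### B. A Sequence of Repairs

Each repair may add $\eta$ to the congestion. We therefore arrange that every flow is only a few repairs away from the empty flow.

Suppose that at each time $t=1,\dots,T$ we receive a partition $\mathcal C_t$, weights $\mu_t$ and a matrix $M_t$, starting from $\mathcal C_0=\{V\}$ and $M_0=0$. We assume:

- (H1) $\mathcal C_t$ refines $\mathcal C_{t-1}$, and its clusters are $\mu_t$-linked.
- (H2) $\deg_{M_t}\le8\mu_t$.
- (H3) $M_t$ has a routing of congestion at most $1+\epsilon$ that is confined for $\mathcal C_t$.

Let $X$ be the capacity of the border edges of $\mathcal C_T$, and put

$$W=T+4X+\sum_t\|M_t-M_{t-1}\|.$$

**Lemma 3** *Suppose an integer $L$ with $W<2^L$ is known in advance, and let $\Lambda$ be given by (2) with $\eta=\epsilon/L$. Then flows $H_t$ that route $M_t$ with congestion at most $1+4\epsilon$ can be found on-line, with $H_0=0$ and*

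$$\sum_t\|H_t-H_{t-1}\|\le4L(\Lambda+1)W.$$

*Proof:* Let $w_t$ be the capacity of the edges that become border edges at time $t$. Define an integer clock by $\sigma_0=0$ and

$$\sigma_t=\sigma_{t-1}+1+\big\lfloor\|M_t-M_{t-1}\|+4w_t\big\rfloor.$$

Then $\sigma_T\le W$. The *rank* of $t\ge1$ is the highest bit position in which $\sigma_t$ and $\sigma_{t-1}$ differ, a number from $0$ to $L-1$. Time $0$ has rank $L$. The *parent* $\pi(t)$ is the latest earlier time of larger rank.

We build a confined flow $H_t$ from $H_{\pi(t)}$ in three steps. First, delete the paths that are no longer confined. Second, put on each border edge the demand that $M_t$ assigns to its ends. Third, run *REPAIR* in every cluster, with $g$ taken from (H3).

Ranks increase along a chain of parents, so each time has depth at most $L$. By Lemma 2 and induction, a flow at depth $d$ has congestion at most $(1+\epsilon)^2+d\eta\le1+4\epsilon\le2$.

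Each deleted path uses an edge that became a border edge after $\pi(t)$. The deleted volume $y$ is therefore at most $4\sum_{\pi(t)<s\le t}w_s$. The demand routed by the remaining paths differs from $M_t$ by at most $y+\|M_t-M_{\pi(t)}\|\le\sigma_t-\sigma_{\pi(t)}$. Summing Lemma 2 over the clusters, and including the border edges and the deletion, gives

$$e_t:=\|H_t-H_{\pi(t)}\|\le(\Lambda+1)(\sigma_t-\sigma_{\pi(t)}).$$

If $t$ has rank $j$, no bit above $j$ changes between $\pi(t)$ and $t$, so $\sigma_t-\sigma_{\pi(t)}<2^{j+1}$. At most $W/2^j$ times have rank $j$. Hence $\sum_te_t\le2L(\Lambda+1)W$.

Let $\ell(t)$ be the sum of the $e_s$ along the chain from $t$ to $0$. All times strictly between $\pi(t)$ and $t$ have smaller rank than $\pi(t)$, so the chain of $t-1$ passes through $\pi(t)$. Consequently,

$$\|H_t-H_{t-1}\|\le e_t+\ell(t-1)-\ell(\pi(t))=2e_t+\ell(t-1)-\ell(t).$$

Summing over $t$ proves the bound. ∎

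## IV. INC_MCF - INCREMENTAL CONCURRENT FLOW ALGORITHM

We first treat one *stage*, in which the capacities are fixed and sufficient. Its input is a sequence $0=D_0\le D_1\le\dots\le D_T$ with $OPT(D_T)\le1$, in which each step adds total demand at least 1. Again $\epsilon\le1/4$. Fig. 2 shows one step, and the next three subsections explain its lines.

```
INC_MCF, step t of a stage
1. Split clusters until all are linked for the current weights
2. Update the reservations x on the overlay arcs (Theorem 2)
3. M_t = the total reservation on each overlay arc
4. Update the physical routing H_t of M_t (Lemma 3)
5. For each pair, fit an overlay flow into its reservations
6. Return the overlay flows, expanded through H_t
```
Fig. 2. The incremental algorithm

### A. Clusters

The weight $\mu(u)$ is $\deg_{D_t}(u)$ plus the capacity of the current border edges at $u$. We begin with the single cluster $V$. While some cluster has a partition into nonempty sets $S,S'$ with

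$$c(S,S')\le\phi\min\{\mu(S),\mu(S')\},$$

we split it and update $\mu$. Let $\mathcal C_t$ and $\mu_t$ be the result. The clusters are connected and satisfy (H1), and the weights never decrease.

**Lemma 4** *The final border capacity satisfies $X\le|D_T|$.*

*Proof:* Charge each split to a side with at most half the nodes. A charge of $\phi\mu_T(u)$ to each node $u$ of that side pays for the new border edges. A node is charged at most $\log n$ times. Therefore

$$X\le\phi\log n\cdot\mu_T(V)=\tfrac14(2|D_T|+2X).\qquad∎$$

### B. Reservations

An ordered pair $(a,b)$ of distinct nodes is an *overlay arc* at time $t$ if both nodes have positive weight, and they are adjacent or lie in the same cluster. The variable $x_{p,a,b}$ is the bandwidth reserved on $(a,b)$ for the source-destination pair $p$. For overlay arcs put $M(a,b)=\sum_px_{p,a,b}$, and let $M$ be zero on other pairs. The set $\mathcal K_t$ consists of the vectors $x\ge0$ that satisfy:

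- (R1) For each pair $p$, and each node set that contains its source but not its destination, the reservations of $p$ on the overlay arcs leaving the set add up to at least $D_t(p)$.
- (R2) $\deg_M\le4\mu_t$, and $M$ has a confined routing of congestion at most 1.

The nontrivial conditions in (R1) are covering constraints with at most $n^2$ nonzero coefficients each. The matrices allowed by (R2) form a polytope that is closed downward. Since the clusters are connected, it contains a positive multiple of the unit vector of every overlay arc. Such a polytope has the form $\{M\ge0:PM\le1\}$ with $P\ge0$. Thus $\mathcal K_t$ has the form required by Theorem 2.

We run the algorithm of that theorem. Let $x^t$ be its output, with all variables of pairs $(a,b)$ that are not overlay arcs replaced by zero. Let $M_t$ be the corresponding matrix.

**Lemma 5** *Every $\mathcal K_t$ is nonempty, $x^t$ satisfies (R1), and $M_t$ satisfies (H2) and (H3). Moreover,*

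$$\Xi:=\sum_t\|x^t-x^{t-1}\|=O\!\left(\epsilon^{-1}\log(n/\epsilon)\right)|D_T|.$$

*Proof:* Fix a routing $F$ of $D_T$ with congestion at most 1. For time $t$, scale the flow of each pair $p$ down to $D_t(p)$. Cut every path into *pieces*: its border edges, and its maximal nontrivial subpaths inside clusters. Let $y^t_{p,a,b}$ be the volume of the pieces of $p$ that run from $a$ to $b$.

Each end of a piece is an end of its path or of a border edge, so it has positive weight. The pieces of a path thus form an overlay path, which gives (R1). The pieces are also a confined routing of congestion at most 1. An interior node of a path is an end of at most two pieces, and of none unless the path uses a border edge there. The total degree at $u$ is therefore at most $\deg_{D_t}(u)$ plus four times the border capacity at $u$. Hence $y^t\in\mathcal K_t$.

Next we bound the total increase of the coordinates of $y^t$. Let $b(P)$ be the number of final border edges on a path $P$. Each new border edge on $P$ replaces one piece by at most three, which contributes at most $3b(P)F(P)$ in all. The growth of the volume on $P$ contributes at most $(2b(P)+1)F(P)$. Since $\sum_Pb(P)F(P)\le2X$, Lemma 4 bounds the total increase by $11|D_T|$. A nonnegative sequence that starts at zero moves by at most twice its total increase. Thus $\sum_t\|y^t-y^{t-1}\|\le22|D_T|$, and Theorem 2 bounds the movement of its output.

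A pair $(a,b)$ is an overlay arc during a single interval of time, because weights only grow and clusters only split. Zeroing its variables outside this interval does not raise their total increase. It therefore at most doubles the movement. Finally, $M_t/(1+\epsilon)$ satisfies (R2), which gives (H2) and (H3). ∎

### C. From Reservations to Paths

Each pair $p$ keeps a flow $\psi_p$ on overlay paths that fits within its reservations. When reservations shrink, we reduce paths through the affected arcs until $\psi_p$ fits again. If then $(1+\epsilon)|\psi_p|<D_t(p)$, we *renew* $\psi_p$, replacing it by a flow of value $D_t(p)$. Such a flow exists by (R1) and the max-flow min-cut theorem. Let $\hat\psi_p$ be $\psi_p$ scaled to value $D_t(p)$. The scale factor is at most $1+\epsilon$.

Let $H_t$ be the routing of $M_t$ given by Lemma 3. Its part from $a$ to $b$, divided by $M_t(a,b)$, is a distribution on physical paths. To *expand* an overlay path, replace each of its arcs independently by a path from that arc's distribution. This spreads its volume over physical paths. The output $f_t$ is the expansion of all the flows $\hat\psi_p$.

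**Lemma 6** *The flow $f_t$ routes $D_t$ with congestion at most $(1+\epsilon)(1+4\epsilon)$, and*

$$\sum_t\|f_t-f_{t-1}\|\le\frac8\epsilon\,(|D_T|+\Xi)+4\sum_t\|H_t-H_{t-1}\|.$$

*Proof:* The overlay flows put at most $(1+\epsilon)M_t(a,b)$ on each arc. The load of $f_t$ on any link is therefore at most $1+\epsilon$ times that of $H_t$.

Fix a pair $p$. The volume $r_t$ removed from $\psi_p$ at time $t$ is at most the movement of its reservations. Put $\delta_t=r_t+D_t(p)-D_{t-1}(p)$. The deficit $D_t(p)-|\psi_p|$ grows by $\delta_t$ at time $t$, and a renewal resets it to zero.

A renewal happens only when the deficit exceeds $\epsilon D_t(p)/2$, and it moves $\hat\psi_p$ by at most $2D_t(p)$. Renewals thus cost at most $(4/\epsilon)\sum_t\delta_t$. In any other step, the scale factor does not decrease and is at most 2. Then $\hat\psi_p$ loses at most $2r_t$, so it moves by at most $4\delta_t$. Summing over pairs, the overlay flows move by at most $(8/\epsilon)(|D_T|+\Xi)$.

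It remains to consider the overlay flow common to times $t-1$ and $t$, whose expansion may change. It puts at most $2\min\{M_{t-1}(a,b),M_t(a,b)\}$ on each arc. The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors, and erasing loops cannot increase it. By (1), the expansion of the common flow moves by at most $4\|H_t-H_{t-1}\|$. ∎

### D. Algorithm Correctness and Rerouting Cost

**Theorem 3** *Let $N\ge16$ and $\epsilon\in(0,1]$ be given. Consider a two-way network with at most $N$ nodes and capacities in $[1,N]$. Suppose each request has demand at least 1, and the total demand is at most $N$. There is a deterministic on-line algorithm with factor $1+\epsilon$ whose rerouting cost up to any time $T$ is at most $R\,|D_T|$, where*

$$R=(\log N)^{O(\log\log N/\epsilon)}.$$

*Proof:* If $\epsilon<1/\log N$, reroute optimally after every request. This costs at most $2N|D_T|$, which is within the bound. Otherwise, replace $\epsilon$ by $\epsilon/9$.

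The value $OPT(D_t)$ never decreases and lies in $[N^{-2},N]$. Let stage $i$ consist of the times at which it lies in $((1+\epsilon)^{i-1},(1+\epsilon)^i]$. There are $O(\epsilon^{-1}\log N)$ stages. At the start of stage $i$, discard the current flow and restart *INC_MCF* with the original capacities multiplied by $(1+\epsilon)^i$. All existing demand forms its first step. By Lemma 6, the factor is at most $(1+\epsilon)^2(1+4\epsilon)\le1+9\epsilon$.

A stage has at most $|D_T|$ steps, and $\sum_t\|M_t-M_{t-1}\|\le\Xi$. By Lemmas 4 and 5,

$$W\le5|D_T|+\Xi=(\log N)^{O(1)}|D_T|.$$

We may therefore fix $L=O(\log N)$ in advance. In (2) we then have $17/(\phi\theta)=(\log N)^{O(1)}$ and $k=O(\epsilon^{-1}\log\log N)$. So $\Lambda=(\log N)^{O(\log\log N/\epsilon)}$.

By Lemmas 3 and 6, a stage costs $(\log N)^{O(1)}\Lambda|D_T|$, including the discarded flow. Summing over the stages completes the proof. ∎

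The theorem extends to connections that cannot be split, with an additive loss.

**Corollary 1** *In the setting of Theorem 3, let the requests have unit demands and be fixed independently of the algorithm's random choices. Each request can be kept on a single path, with at most $RT$ path changes in expectation. With probability at least $1-1/N$, every link of capacity $c$ has load at most $(1+\epsilon)OPT(D_t)\,c+O(\epsilon^{-1}\log N)$ at all times $t$.*

*Proof:* Run Theorem 3 with $\epsilon/3$. Each request independently holds a path distributed as the normalized flow of its pair. When that distribution changes, the request switches according to an optimal coupling. By (1), the expected number of switches at time $t$ is at most $\|f_t-f_{t-1}\|$. A link's load is a sum of independent indicators whose mean is its load under $f_t$. The claim follows from the Chernoff bound and a union bound over at most $N^2$ links and $N$ times. ∎

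When the whole network is linked, Lemma 3 suffices, and rates may also fall.

**Corollary 2** *Let $N\ge16$ and $\epsilon\in(0,1]$ be given. Consider a two-way network with at most $N$ nodes in which $V$ is $\mu$-linked, where $\mu(u)$ is the capacity of the edges at $u$. Let $M_1,\dots,M_T$ be any feasible rate matrices, revealed on-line, with $W=T+\sum_t\|M_t-M_{t-1}\|\le N$. Then the rates $M_t/(1+\epsilon)$ can be carried within the capacities at rerouting cost at most $RW$.*

*Proof:* The case $\epsilon<1/\log N$ is handled as in Theorem 3. Otherwise, feasibility gives $\deg_{M_t}\le2\mu$. Apply Lemma 3 with the single cluster $V$ and accuracy $\epsilon/4$, and divide its flows by $1+\epsilon$. ∎

In particular, $M_t$ may be the global weighted max-min fair vector after the $t$-th addition or drop, computed as in [1]. Every commodity then receives a $1/(1+\epsilon)$ fraction of its fair rate. The cost is at most $R$ times the sum of the number of events and the movement of the fair vector itself.

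## V. LOWER BOUNDS

### A. Directed Networks

**Theorem 4** *Fix $\alpha\ge1$ and let $q=\lfloor\alpha\rfloor$.*

*(a) In every directed network, a known number $K$ of unit requests can be served on-line with factor $q$ and rerouting cost $O(qK^{1+1/q})$.*

*(b) For infinitely many $K$ there are an acyclic network with $O(K^{1+1/q})$ unit-capacity links, and a distribution on sequences of $K$ unit requests, on which every on-line algorithm with factor $\alpha$ has expected cost $\Omega(K^{1+1/q})$. This includes randomized algorithms. The constants depend only on $\alpha$.*

*Proof:* Part (a) is the bucketing method of [8]. Write $t$ in base $B=\lceil(K+1)^{1/q}\rceil$, and keep one group of requests for each of the $q$ digit positions. If the lowest nonzero digit of $t$ is in position $j$, merge the new request and all lower groups into group $j$. Route that group optimally by itself. This costs at most $2B^{j+1}$ and happens at most $K/B^j$ times. Each group has congestion at most $OPT(D_t)$.

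For part (b), fix an integer $b\ge2$ with $\delta:=q+1-\alpha-q/b>0$, and let $B$ be large.

*The network.* The *cells* are the points $a\in\{1,\dots,B\}^{q+1}$. Each cell has a separate link $e(a,w)$ for every word $w\in\{1,\dots,b\}^q$. Suppose $a'$ is obtained from $a$ by adding 1 to coordinate $j$. We join the head of $e(a,w)$ to the tail of $e(a',w')$ whenever $w$ and $w'$ agree in their first $j-1$ letters.

A *$j$-line* is a set of $B$ cells that differ only in coordinate $j$. For each $j$-line and each word $u$ of length $j-1$, add a source and a destination. Join the source to the tails of the links of the first cell whose words extend $u$. Join the heads of the corresponding links of the last cell to the destination.

Coordinates never decrease along a path. A path between this source and destination therefore stays on the line. In each of its cells it uses exactly one link, whose word extends $u$, and every such choice of links gives a path.

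*The requests.* For every prefix $(a_1,\dots,a_j)$ with $1\le j\le q$, draw an independent uniform letter from $\{1,\dots,b\}$. Let $w(a_1,\dots,a_j)$ be the word formed by the letters of its $j$ nonempty prefixes. Put

$$d_j=b^{q-j+1}-b^{q-j}\quad(1\le j\le q),\qquad d_{q+1}=1.$$

Visit the tree of prefixes of length $0,\dots,q$ in depth-first order. On entering $(a_1,\dots,a_{j-1})$, take each $j$-line whose cells begin with this prefix. Issue $d_j$ unit requests between its terminals for the word $w(a_1,\dots,a_{j-1})$. Each line thus receives one commodity. There are $B^q$ lines in each direction and $\sum_jd_j=b^q$, so $K=(bB)^q$.

*The optimum.* For a cell $a$, let $w^*=w(a_1,\dots,a_q)$. For $j\le q$, exactly $d_j$ words first differ from $w^*$ in position $j$. Give their links to the commodity of the $j$-line through $a$, and give $e(a,w^*)$ to that of the $(q+1)$-line. Connect consecutive cells of each line by a matching. This routing has congestion 1, so the algorithm's congestion never exceeds $\alpha$.

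*The cost.* Fix a cell $a$. For $j\le q$, let $y_j(t)$ be the flow that the commodity of its $j$-line puts on $e(a,w^*)$ at time $t$. Let $t_j$ be the time just before the prefix $(a_1,\dots,a_j)$ is entered. Let $t^*$ be the time at which all requests of the prefix $(a_1,\dots,a_q)$ have been served.

At time $t_j$, the commodity of the $j$-line is present, and letters $j,\dots,q$ of $w^*$ have not influenced any request. Given the past, $e(a,w^*)$ is uniform among the $b^{q-j+1}$ links available to that commodity in the cell. Hence $\mathbb E\,y_j(t_j)=1-1/b$.

At time $t^*$, the $(q+1)$-line must put one unit on this link, so $\sum_{j\le q}y_j(t^*)\le\alpha-1$. Therefore

$$\sum_{j\le q}\mathbb E\,[\,y_j(t_j)-y_j(t^*)\,]\ge\delta.$$

The $j$-th difference is at most the rerouting cost of the $j$-line's commodity during the visit to the subtree of $(a_1,\dots,a_j)$. The cells of one $j$-line have different values of $a_j$, so these visits are disjoint in time. Summing over all cells thus counts no cost twice. The expected cost is at least $\delta B^{q+1}=\Omega(K^{1+1/q})$. ∎

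### B. Adding and Dropping Commodities

Definition 2 applies unchanged when requests may also be withdrawn.

**Theorem 5** *Fix $1\le\alpha<7/6$. For infinitely many $n$ there are an undirected network with $n$ nodes and unit capacities, and a sequence of additions and drops, on which every algorithm with factor $\alpha$ has rerouting cost $\Omega(n^{1/3})$ times the total demand added. This holds even if the sequence is known in advance.*

*Proof:* Take cells $a\in\{1,\dots,B\}^3$. A cell has nodes $s,s'$ joined by three paths $s,u_j,v_j,s'$, for $j=1,2,3$. Join $v_j$ to the node $u_j$ of the next cell in direction $j$. Thus $n=8B^3$.

Each cell has a permanent demand of 2 from $s$ to $s'$. In *phase* $j$, each of the $B^2$ lines in direction $j$ receives a unit demand from its first $u_j$ to its last $v_j$, and then all these demands are dropped. Congestion 1 is always possible, since during phase $j$ the permanent demands can use their other two paths.

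Let $Y_j$ be the permanent volume whose first edge is of type $su_j$. At all times $Y_1+Y_2+Y_3=2B^3$.

Consider the moment in phase $j$ when all the line demands are present. For each $i$, take the set of all nodes in cells with $a_j<i$, together with the nodes $u_j$ in cells with $a_j=i$. Exactly $2B^2$ edges leave this set. Every line demand crosses the cut. A permanent path from a cell with $a_j=i$ that begins with $su_j$ crosses it at least twice. Summing over $i$ gives $B^3+2Y_j\le2\alpha B^3$, that is, $Y_j\le(\alpha-\frac12)B^3$.

During a round of the three phases, each $Y_j$ must reach this bound at some moment. The $Y_j$ count disjoint sets of paths, so the round costs at least

$$2B^3-3\left(\alpha-\tfrac12\right)B^3=\left(\tfrac72-3\alpha\right)B^3.$$

After $B$ rounds the cost is $\Omega(B^4)$, while the total demand added is $5B^3$. ∎

## VI. CONCLUDING REMARKS

In a two-way network, commodities can be added to a near-optimal concurrent flow with nearly polylogarithmic amortized rerouting, with no restriction on the number or length of the paths. In a directed network, simple bucketing is optimal up to constants for every fixed factor.

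Three questions remain open. We do not know whether $R$ can be made polynomial in $\log N$ and $1/\epsilon$. We have not given a fast or distributed implementation. Finally, we follow the higher max-min levels only in networks of high conductance, and Theorem 5 shows that arbitrary changes of rates cannot be followed cheaply in every undirected network.
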